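# Three Combination Laws and Six Measures of Causal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which probabilistic measures of causal strength support a calculus for combining strengths. I consider measures of positive causation that depend continuously and strictly monotonically on the probabilities of the effect under two interventions, and that are not inflated by averaging over background contexts. The argument has three parts. First, I state three ordinal conditions: for chains, for conditionally independent paths, and for successive contrasts. Each says that the strongest total effect obtainable from components of given strengths is the same at every base rate. Second, I prove that each condition alone has a continuum of solutions, whereas any two leave only classical measures, up to ordinal equivalence. Chains and paths, the two cases in Good's causal calculus, leave exactly the risk difference, the risk ratio and the Good–Cheng measure. Chains and contrasts leave these three, the odds ratio and Cohen's $h$. Paths and contrasts leave the same three and the probit difference. No differentiability and no combination formula is assumed. Third, for the three common measures, I determine the exact range of total strength in acyclic networks with ordered variables, monotone mechanisms and a separate signal on each arrow.

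**Contents**

1 Introduction
2 The Framework: Regions of Bounded Strength
3 The Representation Theorems
4 Application: Networks and Medical Inference
5 Discussion
A Proofs of the Theorems

## 1 Introduction

Causes seldom act in a single step. A drug changes the state of an organ, which in turn changes a symptom, and it may do so by several routes at once. Often we know something about the strength of the parts and want to infer the strength of the whole. A measure of causal strength should support such inferences.

This demand is as old as the subject. Good (1961) modeled his causal calculus on electrical circuits, with one rule for links in series and another for links in parallel. Later authors proposed various measures (e.g., Lewis, 1986; Eells, 1991; Cheng, 1997; see the survey by Fitelson and Hitchcock, 2011), and statisticians use still others, such as the odds ratio and the effect sizes of Cohen (1988). Sprenger (2016) gave axiomatic characterizations of several measures for binary variables. He favored the difference measure, partly because it multiplies along chains. Among the questions he left open are how to go beyond binary variables, how Cohen's effect sizes fit in, and how strengths combine across several paths.

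There is a well-known obstacle: the strengths of the parts do not, in general, fix the strength of the whole (cf. Salmon, 1980). Suppose that three migraine drugs (C) relieve pain (E) by constricting blood vessels (X), as in Table 1. Each entry gives the probability of an effect with and without its cause. On Cheng's measure, $(p-q)/(1-q)$, every link has strength $1/2$. Yet the totals differ.

| | C on X | X on E | C on E | Total strength |
|---|---|---|---|---|
| Drug 1 | (1/2, 0) | (1/2, 0) | (1/4, 0) | 1/4 |
| Drug 2 | (3/4, 1/2) | (1/2, 0) | (3/8, 1/4) | 1/6 |
| Drug 3 | (1/2, 0) | (5/8, 1/4) | (7/16, 1/4) | 1/4 |

Table 1: Three chains whose links have equal strength on Cheng's measure.

Something survives, however. No chain with such links is stronger than $1/4$, and this value can be reached at every base rate of the effect. The strength of an effect therefore tells us, without further information, whether links of the given strengths could have produced it. I propose to understand a **combination law** as a bound of this kind.

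Several such bounds are known. The chain bound for the risk ratio is the bounding factor of Ding and VanderWeele (2016). The chain bound for the odds ratio is an instance of Birkhoff's (1957) contraction theorem. Bounds for parallel paths appear in differential privacy as composition theorems (Dong et al., 2022). This paper addresses the converse question: which measures have such laws at all?

Under two general adequacy conditions, I show that exactly three measures have laws for both chains and paths, and that their laws are Good's. I then add a third kind of law, for successive contrasts. Exactly six measures have at least two of the three laws, and all six are in common use. To my knowledge, these converse results are new.

Section 2 sets up the framework. Section 3 states the combination conditions and the representation theorems. Section 4 treats larger networks and medical inference, and Section 5 discusses the results. All proofs are in the appendix.

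## 2 The Framework: Regions of Bounded Strength

### 2.1 General Adequacy Conditions

Following Sprenger (2016), I evaluate causal strength in a causal Bayes net, in terms of

$$p=\Pr(\mathrm E\mid do(\mathrm C)),\qquad q=\Pr(\mathrm E\mid do(\neg\mathrm C)).$$

I call $q$ the base rate and restrict attention to positive causation. Let $\Delta=\{(p,q):0\le q\le p\le1\}$. Since ratio measures misbehave at extreme probabilities, a measure need only be defined on $\Delta^\circ=\{(p,q):0<q\le p<1\}$. The first condition is a strict version of one of Sprenger's.

**Difference-Making** $\eta(p,q)$ is a continuous function on $\Delta^\circ$, strictly increasing in $p$ and strictly decreasing in $q$, with $\eta(q,q)=0$.

The second concerns background contexts. If a drug is weak for men and weak for women, it should not come out as strong for a mixed population.

**Averaging** For $z,z'\in\Delta^\circ$ and $0\le\alpha\le1$,
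$$\eta(\alpha z+(1-\alpha)z')\le\max\{\eta(z),\eta(z')\}.$$

A measure that satisfies both conditions is **admissible**. Two measures are **ordinally equivalent** if they rank all pairs in $\Delta^\circ$ alike.

### 2.2 Strength for Variables with Many Values

Let $T=\sup\eta$. For $0\le t\le T$, let $R_t$ be the closure in $\Delta$ of the set $\{\eta\le t\}$. This is the region of effects with strength at most $t$. By Averaging it is convex, so that

$$R_t=\{(p,q):q\le p\le h_t(q)\}$$

for a continuous, concave, nondecreasing function $h_t:[0,1]\to[0,1]$. The region $R_0$ is the diagonal, and $R_T=\Delta$.

Now let $X$ be a variable with finitely many values. I evaluate links involving $X$ by their strongest binary description:

- C **acts on $X$ with strength at most $t$** if, for every set $A$ of values,
$$\Pr(X\in A\mid do(\mathrm C))\le h_t\big(\Pr(X\in A\mid do(\neg\mathrm C))\big).$$
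- $X$ **acts on E with strength at most $t$** if, for all values $x,x'$,
$$\Pr(\mathrm E\mid do(X=x))\le h_t\big(\Pr(\mathrm E\mid do(X=x'))\big).$$

Finally, a pair $(p,q)\in\Delta$ is **attainable** in a class of models if some model in the class produces it, or if it is a limit of pairs so produced.

## 3 The Representation Theorems

### 3.1 Three Combination Conditions

We start with chains. Suppose we ask whether an observed effect could have been transmitted through links of given strengths. If causal strength is the relevant quantity, the answer should depend only on how strong the effect is.

**Chain Combination** For all $s,t\in(0,T)$ there is a $u\in[0,T]$ with the following property. $R_u$ is the set of pairs attainable in models $C\to X\to E$ where C acts on $X$ with strength at most $s$, and $X$ acts on E with strength at most $t$.

Next, suppose that a drug acts on two organs independently. Their contributions to recovery may reinforce, replace or mask each other. We want to know how much the drug can achieve, however they interact.

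**Path Combination** For all $s,t\in(0,T)$ there is a $u\in[0,T]$ with the following property. $R_u$ is the set of pairs attainable in models with two paths $C\to X_1\to E$ and $C\to X_2\to E$, where C acts on $X_1$ with strength at most $s$ and on $X_2$ with strength at most $t$. The mediators are independent given $C$, and $E$ may depend on them in any way.

Third, a cause may have more than two values. We compare an old drug to a placebo and a new drug to the old one, and we wish to compare the new drug to the placebo. Such indirect comparisons are routine in medicine (Bucher et al., 1997).

**Contrast Combination** For all $s,t\in(0,T)$ there is a $u\in[0,T]$ with the following property. $R_u$ is the set of pairs $(p,q)$ such that $(m,q)\in R_s$ and $(p,m)\in R_t$ for some $m$.

All three conditions are invariant under ordinal equivalence. None says how $u$ depends on $s$ and $t$. Moreover, none is very selective by itself.

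**Proposition 1** *Each of the three conditions is satisfied by a continuum of admissible measures, no two of which are ordinally equivalent.*

### 3.2 Chains and Paths: Good's Calculus

The picture changes when we ask, as Good did, for both a series law and a parallel law.

**Theorem 1 (Representation Theorem for Chains and Paths)** *An admissible measure satisfies Chain Combination and Path Combination if and only if it is ordinally equivalent to one of*

$$\eta_d=p-q,\qquad \eta_c=\frac{p-q}{1-q},\qquad \eta_r=\frac{p-q}{p}.$$

*On each of these three scales, the laws are $u=st$ for chains and $u=s+t-st$ for paths.*

The first measure is the risk difference, advocated by Eells. The second is Cheng's causal power, which is ordinally equivalent to Good's measure. The third is ordinally equivalent to Lewis' probability ratio $p/q$.

The two formulas are Good's rules. If we call $-\log t$ the resistance of a link and $-\log(1-t)$ its strength, then resistances add in series and strengths add in parallel. Theorem 1 shows that, among admissible measures, every calculus of this kind is a rescaling of Good's. It also shows that the calculus has exactly three interpretations.

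A symmetry separates them. Suppose that the choice of which values count as "present" should not matter, so that C promotes E as strongly as ¬C promotes ¬E. Relabeling in this way exchanges $\eta_c$ and $\eta_r$ and preserves $\eta_d$. Hence:

**Corollary** *An admissible measure that satisfies Chain Combination, Path Combination and $\eta(p,q)=\eta(1-q,1-p)$ is ordinally equivalent to $\eta_d$.*

This supports Sprenger's preferred measure without postulating multiplicativity.

### 3.3 Chains and Contrasts: The Odds Ratio and Cohen's $h$

If we replace paths by contrasts, two further measures appear.

**Theorem 2 (Representation Theorem for Chains and Contrasts)** *An admissible measure satisfies Chain Combination and Contrast Combination if and only if it is ordinally equivalent to $\eta_d$, $\eta_c$, $\eta_r$, or one of*

$$\eta_y=\frac{\sqrt{p(1-q)}-\sqrt{q(1-p)}}{\sqrt{p(1-q)}+\sqrt{q(1-p)}},\qquad \eta_h=\sqrt{p(1-q)}-\sqrt{q(1-p)}.$$

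*On each of these five scales, the law for chains is $u=st$.*

The measure $\eta_y$ is Yule's (1912) coefficient of colligation, an increasing function of the odds ratio. The measure $\eta_h$ equals $\sin(h/2)$, where $h=2\arcsin\sqrt p-2\arcsin\sqrt q$ is Cohen's effect size for proportions. The odds ratio and Cohen's $h$ are usually motivated by properties of sampling distributions. Here they emerge from causal conditions alone.

### 3.4 Paths and Contrasts: Cohen's $d$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Representation Theorem for Paths and Contrasts)** *An admissible measure satisfies Path Combination and Contrast Combination if and only if it is ordinally equivalent to $\eta_d$, $\eta_c$, $\eta_r$, or*

$$\eta_\Phi=\Phi^{-1}(p)-\Phi^{-1}(q).$$

*For $\eta_\Phi$, the law for paths is $u=\sqrt{s^2+t^2}$.*

If E states that a normally distributed quantity exceeds a threshold, and C shifts its mean by $d$ standard deviations, then $\eta_\Phi$ is Cohen's $d$. The theorem singles out this measure although no normal distribution occurs in the conditions.

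Path Combination and Contrast Combination correspond to composition and group privacy in Dong et al. (2022). Awan and Dong (2022) observed that the curves belonging to $\eta_d$ and $\eta_\Phi$ are divisible under both operations. They also proved a counterpart, for symmetric curves, of Lemma 2(a) below. Theorem 3 shows that the list is complete once the two asymmetric measures are added.

## 4 Application: Networks and Medical Inference

### 4.1 Good's Calculus on Acyclic Networks

Not every graph is built from series and parallel connections. Nevertheless, the calculus of Theorem 1 extends to all acyclic graphs, provided that each cause acts in the same direction in every context.

Take a finite directed acyclic graph with unique source $C$ and sink $E$. A **monotone network** on this graph has a variable $X_v$ at each node and a signal $Y_e$ on each arrow, subject to three requirements:

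1. All variables have finitely many, linearly ordered values. $C$ and $E$ are binary, with $\neg\mathrm C<\mathrm C$ and $\neg\mathrm E<\mathrm E$.
2. The only parent of $Y_e$ is the variable at the tail of $e$. The parents of $X_v$ are the signals on the arrows into $v$.
3. Every variable is stochastically increasing in each of its parents.

An arrow $e$ has strength at most $t_e$ if its tail acts on every proposition $Y_e\ge y$ with strength at most $t_e$. Now retain each arrow independently with probability $t_e$, and let $\mathrm{Rel}$ be the probability that a directed path from $C$ to $E$ remains.

**Theorem 4 (Network Law)** *Let $\eta$ be $\eta_d$, $\eta_c$ or $\eta_r$, and fix a graph and numbers $t_e\in(0,1)$. The pairs $(p,q)$ produced by monotone networks whose arrows have strengths at most $t_e$ form exactly the region $R_{\mathrm{Rel}}$.*

For $\eta_d$, the upper bound is a variant of the percolation bound of Polyanskiy and Wu (2017). For $\eta_c$, the extremal models are the noisy-or networks studied by Glymour (1998). The point of the theorem is that one polynomial gives the exact bound for all three measures, at every base rate.

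### 4.2 What It Takes to Explain an Effect

Suppose a trial finds an effect of strength $u$, and someone proposes that it runs entirely through one mediator. On each of the five scales in Theorem 2, at least one link must then have strength $\sqrt u$ or more, and two links of that strength suffice. For the risk ratio this is the formula of Ding and VanderWeele (2016), now known as the E-value. Leppälä (2026) gives formulas for odds ratios.

In Sprenger's first migraine trial, $p=1/6$ and $q=1/12$. One of the links must therefore have a risk difference of at least about $0.29$. The corresponding thresholds are about $3.41$ for the risk ratio and $6.65$ for the odds ratio.

Theorem 2 shows how far this practice can be extended. Among admissible measures that permit indirect comparisons, only these five have a chain bound that is sharp at every base rate. The probit difference, for example, has none.

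## 5 Discussion

Table 2 summarizes the results. Its last row is Sprenger's logarithmic ratio measure, oriented and scaled so as to be admissible. That measure equals $\int_q^p dr/(-r\log r)$, so it satisfies Contrast Combination by Part A.2 of the appendix. By Theorems 2 and 3, it satisfies neither of the other conditions.

| Measure | Chains | Paths | Contrasts |
|---|---|---|---|
| Difference ($\eta_d$) | yes | yes | yes |
| Good/Cheng ($\eta_c$) | yes | yes | yes |
| Probability ratio ($\eta_r$) | yes | yes | yes |
| Odds ratio ($\eta_y$) | yes | no | yes |
| Cohen's $h$ ($\eta_h$) | yes | no | yes |
| Probit difference ($\eta_\Phi$) | no | yes | yes |
| $\log(\log q/\log p)$ | no | no | yes |

Table 2: Up to ordinal equivalence, the first six rows contain every admissible measure with at least two combination laws.

The results bear on the dispute between monists and pluralists about causal strength. The variety of measures in scientific practice has a rationale, since each of the first six supports at least two kinds of inference from parts to wholes. But the rationale extends to no other admissible measure. Whoever wants all three kinds of inference has three options, and whoever also wants symmetry under relabeling has one.

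Three limitations point to further work. First, the laws give sharp bounds. They do not determine total strength in an individual model. Second, Path Combination assumes conditionally independent mediators and places no bound on their number of values. Different conditions may be appropriate for confounded or binary mediators. Third, the theorems concern positive causation. They extend to prevention if preventing E is identified with causing ¬E, but I have not classified laws for networks that mix promoting and preventing links.

## A Proofs of the Theorems

### A.1 Preliminaries

Throughout, $\eta$ is admissible and $U$ is uniform on $(0,1)$. I write $f\asymp g$ if $f/g$ lies between two positive constants.

By Difference-Making, $h_t(q)$ is continuous in $t$ for $0<q<1$, and $\eta(h_t(q),q)=t$ whenever $h_t(q)<1$. Hence $t\mapsto R_t$ is injective and continuous in the Hausdorff metric on the compact interval $[0,T]$. Measures with the same family of regions are ordinally equivalent. For $t<T$, convexity gives $h_t(0)<1$. For $0<t<T$, put

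$$d_t(q)=h_t(q)-q,\qquad \delta(t)=\max_q d_t(q),\qquad g_t=d_t/\delta(t).$$

Then $0<\delta(t)<1$, and $\delta(t)\to0$ as $t\to0$. Each $g_t$ is concave and nonnegative, with maximum 1.

The **dual** of $\eta$ is $\eta^*(p,q)=\eta(1-q,1-p)$. It is admissible and has the same function $\delta$. Negating both C and E shows that it satisfies the same combination conditions as $\eta$.

Finally, let $L_t=h_t'(U)$. Then $\mathbb E L_t=1-h_t(0)$ and, for $k>0$,

$$\mathbb E\min(L_t,k)=1-\max_q\,\big(h_t(q)-kq\big).\tag{1}$$

**Lemma 1**

*(a) The pairs attainable in Chain Combination are*
$$(P,Q)=\big(b+(a-b)p,\;b+(a-b)q\big),\qquad (p,q)\in R_s,\ (a,b)\in R_t.\tag{2}$$

*(b) Contrast Combination says that each $h_t\circ h_s$ equals some $h_u$.*

*(c) Path Combination says that, for all $s,t\in(0,T)$, the product of independent copies of $L_s$ and $L_t$ is distributed as $L_u$ for some $u<T$.*

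**Proof.** (a) Let $a$ and $b$ be the largest and smallest values of $\Pr(\mathrm E\mid do(X=x))$, and write this function as $b+(a-b)\psi(x)$ with $0\le\psi\le1$. Let $p,q$ be the expectations of $\psi$ under the two interventions on $C$. They are averages of the probabilities of the events $\{\psi>y\}$, so $p\le h_s(q)$ by concavity. This gives (2). Conversely, binary mediators produce all pairs in (2), and these form a closed set.

(b) is immediate.

(c) The ROC curve of two distributions $(\mathsf P,\mathsf Q)$ is
$$q\mapsto\max\{\mathbb E_{\mathsf P}\psi:\ 0\le\psi\le1,\ \mathbb E_{\mathsf Q}\psi\le q\}.$$
By the Neyman–Pearson lemma, this curve and the $\mathsf Q$-distribution of the likelihood ratio determine each other. Let $\mathsf Q$ be uniform on $[0,1]$ and let $\mathsf P_t$ have distribution function $h_t$. This pair has ROC curve $h_t$ and likelihood ratio $L_t$.

By Blackwell's (1953) theorem, any pair whose ROC curve lies below $h_t$ is the image of $(\mathsf P_t,\mathsf Q)$ under a Markov kernel. So every attainable pair lies below the ROC curve of $(\mathsf P_s\otimes\mathsf P_t,\mathsf Q\otimes\mathsf Q)$. Conversely, finite partitions of $[0,1]$ give permitted mediators, and they approximate every $\psi$ on the square under both product measures. Hence this ROC curve bounds the attainable set exactly. Its likelihood ratio is the stated product. Since that product is not almost surely zero, $u<T$. q.e.d.

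### A.2 Sufficiency, and Proof of Proposition 1

*Contrasts.* Let $I$ be concave and positive on $(0,1)$, and let $\eta=\int_q^p dr/I(r)$. Where $h_t<1$, we have $h_t'=I(h_t)/I$, and almost everywhere
$$(\log h_t')'=\big(I'(h_t)-I'\big)/I\le0.$$
So $h_t$ is concave and $\eta$ is admissible. Clearly $h_t\circ h_s=h_{\min(s+t,T)}$. Non-proportional functions $I$ give inequivalent measures. Up to ordinal equivalence, $\eta_d,\eta_c,\eta_r,\eta_y,\eta_h,\eta_\Phi$ arise from

$$I(q)=1,\quad 1-q,\quad q,\quad 4q(1-q),\quad 2\sqrt{q(1-q)},\quad \Phi'(\Phi^{-1}(q)).$$

*Paths.* For $\lambda\ge0$, define $\eta(p,q)$ as the solution $c\ge0$ of
$$(1-p)e^c+qe^{\lambda c}=1.$$
The regions are cut out by straight lines, so these measures are admissible. They are pairwise inequivalent. The variable $L_c$ equals $e^{(\lambda-1)c}$ with probability $e^{-\lambda c}$, and is zero otherwise. So Lemma 1(c) applies, with $c$ additive. The cases $\lambda=1$ and $\lambda=0$ give $1-e^{-c}=\eta_d$ and $1-e^{-c}=\eta_c$, hence $u=s+t-st$. Duality covers $\eta_r$. For $\eta_\Phi$, the variable $\log L_t$ is normal with mean $-t^2/2$ and variance $t^2$, hence $u^2=s^2+t^2$.

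*Chains.* In (2), $P-Q=(a-b)(p-q)$ and $1-Q\ge(1-b)(1-q)$. So $\eta_c(P,Q)\le st$. Any pair with $\eta_c(P,Q)\le st$ is obtained from $b=Q$, $a=Q+t(1-Q)$, $q=0$ and $p=\eta_c(P,Q)/t$. Duality covers $\eta_r$.

Now put $\kappa(p,q)=\sqrt{p(1-q)}+\sqrt{q(1-p)}$ and $m_j=(p-q)/\kappa^j$. Then $m_0=\eta_d$, $m_1=\eta_h$ and $m_2=\eta_y$. For interior pairs in (2), the Cauchy–Schwarz inequality gives

$$\sqrt{P(1-Q)}\ge\sqrt{a(1-b)\,p(1-q)}+\sqrt{b(1-a)\,q(1-p)},$$
$$\sqrt{Q(1-P)}\ge\sqrt{a(1-b)\,q(1-p)}+\sqrt{b(1-a)\,p(1-q)}.$$

Adding these yields $\kappa(P,Q)\ge\kappa(p,q)\kappa(a,b)$, and so $m_j(P,Q)\le m_j(p,q)\,m_j(a,b)$. Equality holds when $a(1-a)pq=b(1-b)(1-p)(1-q)$, that is, when

$$\frac{(P-b)(Q-b)}{b(1-b)}=\frac{(a-P)(a-Q)}{a(1-a)}.$$

Fix an interior pair with $0<m_j(P,Q)\le st$. Each common value $z>0$ of the two sides determines $b\in(0,Q)$ and $a\in(P,1)$, uniquely and continuously. As $z$ runs from $0$ to $\infty$, the pair $(a,b)$ runs from $(P,Q)$ to $(1,0)$. At some point $m_j(a,b)=t$, and there $m_j(p,q)\le s$. Taking closures, the attainable set is $R_{st}$.

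For $0\le j\le1$, the measure $m_j=\eta_d^{1-j}\eta_h^j$ satisfies Difference-Making. It satisfies Averaging because $\kappa^j$ is concave. Near the diagonal it behaves like a constant times $(p-q)/(q(1-q))^{j/2}$, so these measures are pairwise inequivalent.

This proves Proposition 1, the "if" parts of Theorems 1–3, and the stated laws. q.e.d.

### A.3 The Profile of a Measure

The "only if" parts rest on the behavior of a measure for weak causes.

**Lemma 2** *Suppose that $\eta$ satisfies Contrast Combination or Chain Combination. As $t\to0$, the functions $g_t$ converge locally uniformly on $(0,1)$ to a concave function $I>0$ with supremum 1. Extend $I$ continuously to $[0,1]$ and call it the profile of $\eta$. The profile of $\eta^*$ is $I(1-q)$. Moreover:*

*(a) Under Contrast Combination, $\eta$ is ordinally equivalent to $\int_q^p dr/I(r)$.*

*(b) Under Chain Combination, let $\Pi(x,y)=(x+y)\,I\big(x/(x+y)\big)$, with $\Pi(0,0)=0$. For $0<r<1$ and $0<t<T$,*
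$$\delta(t)\,I(r)=\max\{\Pi(r-b,\,a-r):\ (a,b)\in R_t,\ b\le r\le a\}.\tag{3}$$

Note that $\Pi$ is continuous, concave and nonnegative on the positive quadrant. It is therefore nondecreasing in each argument.

**Proof.** The $g_t$ are uniformly Lipschitz on compact subsets of $(0,1)$. Each lies above a tent function of height 1. So every sequence $t_j\to0$ has a subsequence along which $g_t$ converges to a positive concave function with supremum 1.

(a) Let $I$ be such a limit along $t_j$. Let $\varphi_\tau$ be the flow of $y'=I(y)$, stopped at 1. The map $h_{t_j}(y)=y+\delta(t_j)g_{t_j}(y)$ is an Euler step whose vector field converges locally uniformly to $I$. So its $\lfloor\tau/\delta(t_j)\rfloor$-th iterate converges to $\varphi_\tau$ on $(0,1)$. Each iterate is some $h_u$. By compactness, $\varphi_\tau$ is also some $h_u$.

Given $t\in(0,T)$, choose $q$ with $h_t(q)<1$, and $\tau$ with $\varphi_\tau(q)=h_t(q)$. Then $u=t$. Thus the regions of $\eta$ are those of $\int_q^p dr/I$. As $t\to0$ we have $\delta(t)\sim\tau$ and $d_t(q)\sim\tau I(q)$, so $g_t\to I$.

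(b) Write $s*t$ for the index $u$ in Chain Combination. By (2), $\delta(s*t)=\delta(s)\delta(t)$ and

$$\delta(t)\,g_{s*t}(r)=\max\Big\{(a-b)\,g_s\Big(\frac{r-b}{a-b}\Big):\ (a,b)\in R_t,\ b\le r\le a\Big\},\tag{4}$$

where the expression is read as 0 if $a=b$. Let $r\ge\delta(t)$. Since $g_s\le1$, equation (4) gives $g_{s*t}(r)\le g_t(b)$ for some $b\in[r-\delta(t),r]$.

For a lower bound, let $g_s(q_s)=1$. Choose $b\in[r-\delta(t),r]$ with $b+q_sd_t(b)=r$, and put $a=h_t(b)$. Then (4) gives $g_{s*t}(r)\ge g_t(b)$.

As $s$ runs through $(0,T)$, the index $s*t$ varies continuously from $0$ to $t$. So for every $u<t$, the value $g_u(r)$ lies within the range of $g_t$ on $[r-\delta(t),r]$. By the uniform Lipschitz bound, $g_t$ converges as $t\to0$.

Now let $s\to0$ in (4). By concavity, $\limsup g_s(x_s)\le I(x)$ whenever $x_s\to x\in[0,1]$. Also, pairs with $b<r<a$ are dense in the convex feasible set. Hence the maxima converge, which gives (3).

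The claim about the dual follows from $g_t^*(1-h_t(q))=g_t(q)$, valid when $h_t(q)<1$. q.e.d.

**Lemma 3** *Under Chain Combination, $I(0),I(1)\in\{0,1\}$. If $I$ is affine, then $\eta$ is ordinally equivalent to $\eta_d$, $\eta_c$ or $\eta_r$.*

**Proof.** Let $r\to0$ in (3). We obtain $\delta(t)I(0)=aI(0)$ for some $(a,0)\in R_t$. If $I(0)>0$, then $(\delta(t),0)\in R_t$. So every $g_t$ is nonincreasing, and $I(0)=1$. The statement for $I(1)$ is dual.

An affine profile is therefore $1$, $1-q$ or $q$. If $I=1$, then $R_t$ contains $(\delta(t),0)$ and $(1,1-\delta(t))$, and convexity gives $R_t=\{p-q\le\delta(t)\}$. If $I=1-q$, then $\Pi(x,y)=y$, and (3) reads $h_t(r)-r=\delta(t)(1-r)$. These are the regions of $\eta_c$. The case $I=q$ is dual. q.e.d.

The next lemma uses stable distributions. A random variable $S$ is strictly stable if, for each $n$, the sum of $n$ independent copies is distributed as $k_nS$ for some $k_n>0$. I rely on the following standard facts (Samorodnitsky and Taqqu, 1994, §§1.1–1.2; Zolotarev, 1986, §2.5). Suppose that $S$ is strictly stable, integrable and not constant.

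- $\mathbb ES=0$, and $k_n=n^{1/\beta}$ for an index $\beta\in(1,2]$.
- Each tail is either **heavy**, with $\Pr(\pm S>x)\asymp x^{-\beta}$, or **light**, with $-\log\Pr(\pm S>x)\asymp x^{\beta/(\beta-1)}$, as $x\to\infty$.
- If $\beta=2$, then $S$ is normal and both tails are light. If $\beta<2$, at least one tail is heavy.

The semigroup in part (a) below belongs to the theory of infinitely divisible experiments (Janssen et al., 1985; Pandey et al., 2025). The scaling argument in part (b) goes back to Lamperti (1962).

**Lemma 4** *Suppose that $\eta$ satisfies Path Combination.*

*(a) The regions with $t<T$ can be reindexed by $c\in[0,\infty)$ so that $\mathbb E\sqrt{L_c}=e^{-c}$, and so that $L_{c+c'}$ is distributed as the product of independent copies of $L_c$ and $L_{c'}$.*

*(b) Suppose that $\eta$ also satisfies one of the other two conditions, and that $I$ is not affine. Then $S=I'(U)$ is strictly stable with index $\beta\in(1,2]$, and $I(0)=I(1)=0$. With $\gamma=1-1/\beta$, we have, on $0<q\le\frac12$,*
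$$I(q)\asymp q^\gamma\quad\text{or}\quad I(q)\asymp q\,\big(\log(e/q)\big)^\gamma,\tag{5}$$
*according to whether the upper tail of $S$ is heavy or light.*

**Proof.** (a) We have $\sqrt x=\frac14\int_0^\infty\min(x,k)\,k^{-3/2}\,dk$. Together with (1), this shows that $c(t)=-\log\mathbb E\sqrt{L_t}$ increases continuously and strictly from $0$ to $\infty$. In Lemma 1(c), necessarily $c(u)=c(s)+c(t)$. It follows that, for some $\lambda,\lambda'\ge0$,

$$\mathbb EL_c=e^{-\lambda c},\qquad \Pr(L_c>0)=e^{-\lambda'c}.\tag{6}$$

(b) Convergence of concave functions implies convergence of their derivatives almost everywhere. So $(L_c-1)/\delta(c)\to S$ almost surely as $c\to0$, and hence $(\log L_c)/\delta(c)\to S$.

By (1), $1-\delta(c)=\mathbb E\min(L_c,1)$. Thus $1-\delta(nc)\ge(1-\delta(c))^n$, and $1\le\delta(nc)/\delta(c)\le n$. Choose a sequence $c\to0$ along which this ratio converges to some $k_n$. Along this sequence, $(\log L_{nc})/\delta(c)$ converges in distribution to $k_nS$. By (a), it also converges to a sum of $n$ independent copies of $S$. So $S$ is strictly stable. It is integrable because $I$ is concave and bounded, and it is not constant because $I$ is not affine.

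Next, $I(1)-I(0)=\mathbb ES=0$. Suppose that $I(0)>0$. Under Chain Combination, Lemma 3 would give $I\equiv1$. Under Contrast Combination, Lemma 2(a) and (6) would give
$$1-e^{-\lambda c}=h_c(0)\sim I(0)\,\delta(c).$$
Then $k_n=n$, which contradicts $\beta>1$. So $I(0)=I(1)=0$.

Finally, $I'(q)$ is the upper $q$-quantile of $S$. Integrating it from 0 gives (5). q.e.d.

### A.4 Proof of Theorem 1

Assume Chain Combination and Path Combination. By Lemma 3, it suffices to show that $I$ is affine. Suppose that it is not, so that Lemma 4(b) applies.

*Case 1: $S$ has a light tail.* By duality we may assume that it is the upper tail. Put $\ell(q)=\log(e/q)$. By (5), there is a $K$ such that $I(q)\le Kq\,\ell(q)^\gamma$ on $(0,1]$ and $I(q)\ge K^{-1}q\,\ell(q)^\gamma$ on $(0,\frac12]$.

Let $b>0$ and $a=h_t(b)$, and suppose that $a\ge3b$. Equation (3) with $r=2b$ gives

$$K^{-1}b\;\ell\Big(\frac b{a-b}\Big)^\gamma\le\Pi(b,a-2b)\le\delta(t)I(2b)\le2K\delta(t)\,b\,\ell(b)^\gamma.$$

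Hence $\ell(b/(a-b))\le\theta\,\ell(b)$, where $\theta=(2K^2\delta(t))^{1/\gamma}$. For small $t$ we have $\theta<1$, and it follows that $h_t(b)\le3b^{1-\theta}$ for all $b$. In particular $h_t(0)=0$. By concavity, $L_t\le h_t(U)/U\le3U^{-\theta}$. So $\mathbb EL_t^\alpha<\infty$ whenever $0<\alpha<1/\theta$.

By Lemma 4(a), whether $\mathbb EL_t^\alpha$ is finite does not depend on $t\in(0,T)$. Since $\theta\to0$ as $t\to0$, every $L_t$ has finite moments of all positive orders. Likewise, (6) shows that $h_t(0)=0$ for all $t<T$.

Fix $t$. Hölder's inequality now gives $h_t(r)=\int_0^rh_t'=O(r^{1-\epsilon})$ for every $\epsilon>0$. By (3) and the monotonicity of $\Pi$, as $r\to0$,

$$\delta(t)K^{-1}r\,\ell(r)^\gamma\le\Pi(r,h_t(r))\le Kr\,\big(\epsilon\log(1/r)+O(1)\big)^\gamma.$$

Thus $\delta(t)\le K^2\epsilon^\gamma$ for every $\epsilon>0$. This contradicts $\delta(t)>0$.

*Case 2: both tails are heavy.* By (3) and (5), for small $r$ and a suitable $K$,

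$$\delta(t)K^{-1}r^\gamma\le\Pi(r,h_t(r))\le Kr^\gamma\big(r+h_t(r)\big)^{1-\gamma}.$$

Hence $\sigma(t):=h_t(0)$ is positive for every $t>0$. Setting $Q=0$ in (2) shows that $\sigma(s*t)=\sigma(s)\sigma(t)$.

Both $\sigma$ and $\delta$ are thus nondecreasing and multiplicative under $*$, with values in $(0,1)$. Comparing the $m$-fold product of $s$ with the $n$-fold product of $t$, we see that $\delta(s)^m>\delta(t)^n$ implies $\sigma(s)^m\ge\sigma(t)^n$. Since $m,n,s,t$ are arbitrary, $\log\sigma/\log\delta$ is constant. Consequently $1-\sigma\le K'(1-\delta)$ for a constant $K'$.

The same holds for the dual quantity $\rho(t):=h_t^*(0)=\Pr(L_t=0)$. In the indexing of Lemma 4, we obtain

$$e^{-(\lambda+\lambda')c/2}=\sqrt{(1-\sigma)(1-\rho)}\le K'\,\mathbb E\min(L_c,1)\le K'\,\mathbb E\sqrt{L_c}=K'e^{-c}.$$

Letting $c\to\infty$ gives $(\lambda+\lambda')/2\ge1$. Therefore, for every $c$,

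$$\mathbb E\sqrt{L_c}\ \ge\ \sqrt{\mathbb EL_c\cdot\Pr(L_c>0)}.$$

This forces equality in the Cauchy–Schwarz inequality, so $L_c$ is constant where it is positive. Then $h_c$ is affine on $[0,e^{-\lambda'c}]$. Letting $c\to0$ shows that $I$ is affine, a contradiction. q.e.d.

### A.5 Proof of Theorem 2

Assume Chain Combination and Contrast Combination. By Lemma 2(a), we may take $\eta=\int_q^pw$, where $w=1/I$ is convex. By Lemma 3 we may assume that $I$ is not affine, and by duality that $I(1)=0$. Let $M=[q_-,q_+]$ be the set where $I=1$, so that $q_+<1$.

Fix $r\in(0,1)$. For small $t$ and $q\in[0,1]$, choose $\varepsilon$ so that the integral of $w$ over $J=[r-q\varepsilon,\ r+(1-q)\varepsilon]$ equals $t$. Let $\omega$ be the mean of $w/w(r)$ over $J$, so that $\varepsilon=tI(r)/\omega$. Equation (3) becomes

$$\frac{\delta(t)}t=\max_{q\in[0,1]}\frac{I(q)}{\omega}.\tag{7}$$

The left side does not depend on $r$. We exploit this fact to first and second order in $t$.

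*Step 1: first order.* Uniformly in $q$, we have $\omega=1-t\,a_r(q)+o(t)$, where

$$a_r(q)=\tfrac12\big[(1-q)^2I'(r+)-q^2I'(r-)\big].$$

So $\delta(t)/t=1+t\max_Ma_r+o(t)$, and $A=\max_Ma_r$ is independent of $r$. Moreover, as $t\to0$, every limit point of maximizers in (7) lies in $M$ and maximizes $a_r$ there.

If $q_+=0$, then $I'(r+)=2A$ for all $r$, and $I$ is affine. So $q_+>0$. At a point $r>q_+$ where $I$ is differentiable, $A=|I'(r)|\,(q_+-\frac12)$. If $M$ has interior points, they give $A=0$. Otherwise, a point $r<q_+$ where $I$ is differentiable gives $A=|I'(r)|\,(\frac12-q_+)$. In both cases, $A=0$ and $q_+=\frac12$.

For $r>\frac12$ and $q\in M$, we have
$$a_r(q)\le\tfrac12(1-2q)\,I'(r-)\le0.$$
Both inequalities are equalities only if $q=\frac12$ and $I'(r+)=I'(r-)$. Since $A=0$, the function $I$ is differentiable at $r$, and the maximizers in (7) tend to $\frac12$. At $r=\frac12$, the condition $A=0$ forces $I'(\frac12+)=0$. Thus $I$ is continuously differentiable on $[\frac12,1)$, with $I'<0$ on $(\frac12,1)$.

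*Step 2: second order.* Fix $r\in(\frac12,1)$, and put $v=q-\frac12$ and $x=t|I'(r)|$. Write
$$w(r+y)=w(r)+w'(r)y+e(y),$$
where $e\ge0$ and $e(y)=o(y)$. Let $\bar e$ be the mean of $e$ over $J-r$. Then $\omega=1-xv/\omega+I(r)\bar e$, and hence

$$-\log\omega=xv-I(r)\,\bar e\,(1+o(1))+O(t^2|v|).$$

Define
$$G(x)=\max_v\big[\log I(\tfrac12+v)+xv\big].$$
Its maximizers are nonnegative and tend to 0 as $x\downarrow0$. Evaluating (7) at its own maximizer gives

$$\log\frac{\delta(t)}t\ \le\ G(x)-I(r)\,\bar e\,(1+o(1))+o(t^2).\tag{8}$$

Evaluating it at a maximizer of $G$ gives the reverse inequality, with $\bar e$ taken at that maximizer.

A convex function has a second-order Taylor expansion at almost every point. At such a point $r$, we have $\bar e=w''(r)\varepsilon^2/24+o(t^2)$ whenever $v\to0$. Also $I^3w''=2I'^2-II''$. Therefore, for almost every $r\in(\frac12,1)$,

$$\log\frac{\delta(t)}t=G\big(t|I'(r)|\big)-\frac{t^2}{24}\big(2I'(r)^2-I(r)I''(r)\big)+o(t^2).\tag{9}$$

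Choose two such points whose slopes have ratio $\theta\in(0,1)$. Subtracting their equations gives $G(x)-G(\theta x)=C_0x^2+o(x^2)$. Summing over $x,\theta x,\theta^2x,\dots$ gives $G(x)=Cx^2+o(x^2)$ for a constant $C$. By (9), there is then a constant $k$ with $\log(\delta(t)/t)=-kt^2/24+o(t^2)$, and

$$II''+\mu I'^2=-k\quad\text{almost everywhere on }(\tfrac12,1),\tag{10}$$

where $\mu=24C-2$.

*Step 3: regularity.* We must exclude a singular part in the measure $\nu=dw'$. By (8), at *every* $r\in(\frac12,1)$, the maximizer in (7) satisfies $\bar e=O(t^2)$. On the other hand,
$$e(y)+e(-y)\ge\tfrac y2\,\nu\big([r-\tfrac y2,r+\tfrac y2]\big).$$
Integrating over $\varepsilon/4\le y\le\varepsilon/3$ shows that, for $q\in[\frac13,\frac23]$,
$$\bar e\ge\frac\varepsilon{96}\,\nu\big([r-\tfrac\varepsilon8,r+\tfrac\varepsilon8]\big).$$
Hence $\liminf_{y\to0}\nu([r-y,r+y])/y$ is finite at every $r$. For a singular measure, this quotient tends to infinity at almost every point with respect to that measure (Rudin, 1987, Theorem 7.15). So $\nu$ is absolutely continuous on $(\frac12,1)$.

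It follows that $I$ is twice continuously differentiable on $[\frac12,1)$ and satisfies (10) there, with $I(\frac12)=1$, $I'(\frac12)=0$ and $I''(\frac12)=-k$ as one-sided derivatives. Concavity gives $k\ge0$. If $k=0$, uniqueness for (10) would make $I$ constant. So $k>0$. The definition of $G$ then gives $C=1/(2k)$, that is,

$$k=\frac{12}{\mu+2},\qquad\mu>-2.$$

If $M$ had interior points, then $\delta(t)=t$ for small $t$, and $k=0$. So $M=\{\frac12\}$, and $I(0)=0$ by Lemma 3. The whole argument therefore applies to the dual measure, which has the same $\delta$ and thus the same $k$. Hence $I$ is symmetric about $\frac12$ and satisfies (10) on $(0,1)$.

*Step 4: the two solutions.* Let $F'=I(F)$ with $F(0)=\frac12$, on the maximal interval where $0<F<1$. Then $f=F'$ is a probability density that tends to 0 at both ends of this interval, and $f(0)=1$. By (10), the function $z=f'/f=I'(F)$ satisfies $z'=-k-\mu z^2$ and $z(0)=0$. Thus

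$$f(x)=\begin{cases}\cos(\sqrt{k\mu}\,x)^{1/\mu}\ \text{ on } |x|<\pi/(2\sqrt{k\mu}), & \mu>0,\\[2pt] e^{-3x^2}, & \mu=0,\\[2pt] \cosh(\sqrt{k|\mu|}\,x)^{1/\mu}, & \mu<0.\end{cases}$$

For $\mu=0$, the integral of $f$ is $\sqrt{\pi/3}\ne1$. Otherwise, put $y=1/(2\mu)$ if $\mu>0$, and $y=1/(2|\mu|)-\frac12$ if $\mu<0$. In both cases $y>-\frac14$, and the beta integral gives

$$\Big(\int f\Big)^2=\frac\pi3\,W(y),\qquad W(y)=\Big(y+\frac14\Big)\frac{\Gamma(y+\frac12)^2}{\Gamma(y+1)^2}.$$

Now $W(y)\to1$ as $y\to\infty$, and

$$\frac{W(y)}{W(y+1)}=1-\frac1{16\,(y+\frac54)(y+\frac12)^2}.$$

So $W$ is an infinite product of positive, strictly increasing factors, and is itself strictly increasing. Since $W(\frac12)=3/\pi$, the condition $\int f=1$ forces $y=\frac12$. Hence $(\mu,k)=(1,4)$ or $(\mu,k)=(-\frac12,8)$. The corresponding solutions of (10) are $2\sqrt{q(1-q)}$ and $4q(1-q)$, the profiles of $\eta_h$ and $\eta_y$. q.e.d.

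### A.6 Proof of Theorem 3

Assume Path Combination and Contrast Combination. By Lemma 2(a), take $\eta=\int_q^pdr/I$. Then $h_t'=I(h_t)/I$ wherever $h_t<1$.

First suppose that $I(q)=A+Bq$. If $B=0$, we obtain $\eta_d$. Otherwise, $L_t$ takes no values other than $0$ and $e^{Bt}$. For small $t$, it takes the latter with probability
$$\pi_t=\big((A+B)e^{-Bt}-A\big)/B.$$
By Lemma 1(c), the product of two independent copies of $L_t$ must be distributed as $L_{2t}$. So $\pi_{2t}=\pi_t^2$. This is a polynomial identity in $e^{-Bt}$, and its constant terms give $A(A+B)=0$. Hence $I=q$ or $I=1-q$.

Now suppose that $I$ is not affine, and apply Lemma 4(b). If $\beta=2$, then $I'$ is a negative multiple of $\Phi^{-1}$, and $I(0)=0$. So $I$ is proportional to $\Phi'\circ\Phi^{-1}$, and we obtain $\eta_\Phi$.

If $\beta<2$, we may assume by duality that the upper tail of $S$ is heavy. Then $I(q)\asymp q^\gamma$ near 0. So $1/I$ is integrable at 0, and $0<h_t(0)<1$ for all $t\in(0,T)$. Consequently $h_t'(q)\asymp q^{-\gamma}$ near 0, and for every $t\in(0,T)$,

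$$\Pr(L_t>x)\asymp x^{-1/\gamma}\qquad(x\to\infty).\tag{11}$$

In particular, $\mathbb EL_t^{1/\gamma}=\infty$. Let $L_t'$ be an independent copy of $L_t$. Conditioning on $L_t'$ and applying Fatou's lemma gives, for some $K>0$,

$$\liminf_{x\to\infty}x^{1/\gamma}\Pr(L_tL_t'>x)\ \ge\ K\,\mathbb EL_t^{1/\gamma}=\infty.$$

But $L_tL_t'$ is distributed as some $L_u$ with $u\in(0,T)$, which satisfies (11). This is a contradiction. q.e.d.

### A.7 Proof of Theorem 4

By duality, it suffices to treat $\eta_c$ and $\eta_d$. Monotonicity gives $p\ge q$.

*Upper bound.* We couple a run of the network under $do(\mathrm C)$ with a run under $do(\neg\mathrm C)$, marking the latter by primes. Every variable is generated by applying its conditional quantile function to a uniform variable. At nodes, both runs use the same uniform variable.

Consider an arrow with bound $t$ whose tail has the values $x$ and $x'$ in the two runs. Let $F_x$ be the distribution function of its signal. Generate $Y'$ from a fresh uniform variable $U$, and $Y$ from a variable $V$ defined as follows. If $x\le x'$, put $V=U$, so that $Y\le Y'$. For the case $x>x'$, and to define open and closed arrows, we distinguish the two measures.

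- For $\eta_c$, we have $F_x\ge(1-t)F_{x'}$. Declare the arrow open with probability $t$, independently of everything else. If $x>x'$, put $V=(1-t)U$ when the arrow is closed and $V=1-t+tU$ when it is open.
- For $\eta_d$, we have $F_x\ge F_{x'}-t$. Declare the arrow open if $U\le t$. If $x>x'$, put $V=U-t$ modulo 1.

In each case $V$ is uniform given the past, and $Y\le Y'$ on closed arrows. By induction, $X_v\le X_v'$ at every node that cannot be reached from $C$ by open arrows.

For $\eta_d$, this gives $p-q\le\mathrm{Rel}$. For $\eta_c$, the open arrows are independent of the primed run, so $1-p\ge(1-\mathrm{Rel})(1-q)$.

*Attainment.* For $\eta_c$, take variables with values 0 and 1. Each signal copies its tail with probability $t_e$ and is 0 otherwise. Each inner node is the maximum of its incoming signals. Let E have probability $q+\alpha(1-q)$ if some incoming signal is 1, and probability $q$ otherwise. Then $p=q+\alpha(1-q)\mathrm{Rel}$, where $q,\alpha\in[0,1]$ are arbitrary.

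For $\eta_d$, use the values $-1<0<1$, and code C and ¬C as $1$ and $-1$. Each signal again copies its tail with probability $t_e$ and is 0 otherwise. An inner node takes the value 1 if some incoming signal is 1. Failing that, it takes the value $-1$ if some incoming signal is $-1$, and the value 0 otherwise.

Compute the same quantity at the sink, and let the probability of E be any nondecreasing function of it. The resulting pairs form a convex set containing $(0,0)$, $(1,1)$, $(\mathrm{Rel},0)$ and $(1,1-\mathrm{Rel})$. So they include all of $R_{\mathrm{Rel}}$. q.e.d.
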